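# Reasoning with Topology and Direction when Regions Fill a Fixed Fraction of Their Bounding Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based direction calculi describe a plane region by its minimum bounding rectangle. Li and Cohn separated a maximal tractable subclass of RCC8 from the subalgebra DIR49 of the Rectangle Algebra (RA), and Liu, Li and Renz proved that basic RCC8 and basic RA constraints are jointly tractable. Both results allow a region to occupy an arbitrarily small part of its rectangle.

This paper determines how far they extend when every region, bounded but possibly disconnected, must fill more than a fixed fraction $\rho<1$ of its bounding rectangle. The requirement does not affect satisfiability in RCC8 alone, in RA alone, or in RCC8 combined with the coarser calculus DIR9. For DIR49 there is a threshold: joint satisfaction of basic networks is polynomial for $\rho\ge 1/2$, and NP-complete for every rational $0<\rho<1/2$. For RA, joint satisfaction of basic networks is complete for the existential theory of the reals, for every rational $0<\rho<1$. Finally, every satisfiable network on $n$ variables can be filled to any ratio below $1/n$. For basic RCC8 and RA networks and any fixed $0<\gamma<1$, it is NP-hard to distinguish those that can be filled to every ratio below 1 from those that cannot be filled beyond $n^{\gamma-1}$.

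## 1 Introduction

Qualitative spatial reasoning describes a scene by finitely many relations between its objects. The standard calculus for topology is RCC8 [18]. Direction between extended objects is often expressed by applying Allen's interval relations [1] to their projections on two axes. This gives the Rectangle Algebra [2], which is called the Extended Rectangle Algebra (ERA) when it is interpreted over arbitrary bounded regions.

The *joint satisfaction problem* (JSP) asks whether an RCC8 network and an ERA network have a common solution. Li and Cohn [13] studied it through two subalgebras of ERA, called DIR9 and DIR49. They proved that local propagation *separates* the tractable RCC8 subclass $\widehat{\mathcal H}_8$ from DIR49, so that the two networks can afterwards be solved independently. They also showed how to satisfy general ERA constraints approximately. Liu, Li and Renz [14, 6] went further and decided the JSP for basic RCC8 and basic ERA networks in polynomial time.

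The solutions of Li and Cohn are built by fixing the rectangles and then scattering tiny discs and half-discs in them. Such a region bears little resemblance to its rectangle, although the rectangle is all that the direction calculus sees. It is therefore natural to ask whether the results survive for regions that their rectangles approximate reasonably well.

We call the proportion of its bounding rectangle that a region occupies its *fill ratio*, and require all fill ratios to exceed a constant $\rho<1$. Neither calculus notices this requirement on its own. For the joint problem over basic networks and rational $\rho$, we obtain the following classification.

| RCC8 combined with | $\rho=0$ (known) | $0<\rho<1/2$ | $1/2\le\rho<1$ |
|---|---|---|---|
| DIR9 | in P | in P | in P |
| DIR49 | in P | NP-complete | in P |
| ERA | in P | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

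Here $\exists\mathbb R$ is the class of problems reducible to the existential theory of the reals. It contains NP and is generally believed to be larger [20].

The last row is our main result (Theorem 5.1). The problem in that row is polynomial for unrestricted regions. It is also polynomial for rectangles, whose RCC8 relation is determined by their rectangle relation. At every rational fill ratio between these extremes it is as hard as solving polynomial inequalities. Consequently, no polynomial-time transformation separates the two calculi there, unless $\mathrm{NP}=\exists\mathbb R$.

We also show that approximation is hard (Theorem 5.2). A basic network on $n$ variables may have solutions with fill ratios arbitrarily close to 1, or it may have none with ratios above $n^{\gamma-1}$, even when directions are relaxed in the manner of Li and Cohn. Telling these cases apart is NP-hard. All our lower bounds use only the topological relations **DC** and **PO**, and all the hard networks are satisfiable by unrestricted regions.

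Section 2 fixes the notation. Section 3 reduces questions about fill ratios to the sharing of area in a grid. Section 4 treats DIR9 and DIR49, and Section 5 treats ERA. Earlier work is discussed in Section 6 and open questions in Section 7. Two longer proofs are given in the appendices.

## 2 Qualitative Calculi and Fill Ratios

### 2.1 RCC8 and the Direction Calculi

A *region* is a nonempty bounded regular closed subset of the plane. It may have holes and several components. We write $U$ for the set of regions, $a^\circ$ for the interior of $a$, and $|X|$ for the area of a plane set $X$.

The basic RCC8 relations are **DC** (disjoint), **EC** (intersecting, with disjoint interiors), **PO** (intersecting interiors, neither region containing the other), **EQ**, **NTPP** ($a\subseteq b^\circ$), **TPP** (any other proper inclusion), and the converses of the last two. We write **P** for inclusion.

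The minimum bounding rectangle $\mathsf{MBR}(a)$ is the smallest axis-parallel rectangle containing $a$. The basic interval relations are $\mathsf b$ (before), $\mathsf m$ (meets), $\mathsf o$ (overlaps), $\mathsf s$ (starts), $\mathsf d$ (during), $\mathsf f$ (finishes), their converses, and $\mathsf{eq}$. The basic ERA relation $\alpha\otimes\beta$ holds when the $x$-projections of the two bounding rectangles are related by $\alpha$ and their $y$-projections by $\beta$.

DIR49 distinguishes on each axis only the seven classes
$$\{\mathsf b\},\ \{\mathsf m,\mathsf o\},\ \{\mathsf s,\mathsf d,\mathsf f\},\ \{\mathsf{eq}\},\ \{\mathsf{si},\mathsf{di},\mathsf{fi}\},\ \{\mathsf{mi},\mathsf{oi}\},\ \{\mathsf{bi}\}.$$
DIR9 also merges the five middle classes. In each calculus, a relation is a union of basic relations.

A *joint network* $\mathcal N=\mathcal N_{top}\uplus\mathcal N_{dir}$ on variables $1,\dots,n$ assigns an RCC8 relation $\theta_{ij}$ and a directional relation $\delta_{ij}$ to every pair. It is *basic* over a given direction calculus if all these relations are basic. A *scenario* of a network is a basic network that refines it. Unless another universe is named, solutions are taken in $U$.

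### 2.2 Results Used in This Paper

Rectangles $r_1,\dots,r_n$ are *compatible* with a basic RCC8 network if the following hold for all $i,j$:

- $\theta_{ij}\ne\mathbf{DC}$ implies $r_i^\circ\cap r_j^\circ\neq\varnothing$;
- $\theta_{ij}=\mathbf{TPP}$ implies that $r_i,r_j$ are related by $\mathsf d$ or $\mathsf{eq}$ on each axis;
- $\theta_{ij}=\mathbf{NTPP}$ implies $r_i\subseteq r_j^\circ$;
- $\theta_{ij}=\mathbf{EQ}$ implies $r_i=r_j$.

**Theorem 2.1** ([13, Theorem 6.2]). *If rectangles $r_i$ are compatible with a satisfiable basic RCC8 network, then that network has a solution with $\mathsf{MBR}(a_i)=r_i$ for all $i$.*

**Theorem 2.2** ([14, 6]). *Satisfiability of basic joint networks over RCC8 and ERA is decidable in polynomial time.*

The subclass $\widehat{\mathcal H}_8$ contains the basic RCC8 relations and the complement of $\mathbf{DC}\cup\mathbf{EC}$. It is closed under converse, intersection and weak composition.

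**Lemma 2.1** ([19]; see [13, Lemma 6.2 and the proof of Lemma 6.5]). *For a path-consistent network $(\theta_{ij})$ of nonempty relations in $\widehat{\mathcal H}_8$, one can compute in polynomial time a satisfiable scenario $(\theta^*_{ij})$ such that:*

- *if $\mathbf{DC}\subseteq\theta_{ij}$, then $\theta^*_{ij}=\mathbf{DC}$;*
- *if $\theta^*_{ij}=\mathbf{TPP}$, then $\theta_{ij}\subseteq\mathbf P$;*
- *if $\theta^*_{ij}$ is $\mathbf{NTPP}$ or $\mathbf{EQ}$, then $\theta_{ij}=\theta^*_{ij}$.*

An *ORD-Horn clause* is a disjunction of literals $u\ne v$ and at most one literal $u\le v$ or $u=v$. Satisfiability of such clauses over the reals is polynomial [17]. We write $\mathcal H_7$ for the unions of the seven classes above that can be defined by ORD-Horn clauses on endpoints. The class $\mathcal H_7\otimes\mathcal H_7$ contains all basic DIR9 and DIR49 relations, and its JSP with $\widehat{\mathcal H}_8$ is polynomial [13, Corollary 6.1].

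### 2.3 Fill Ratios

**Definition 2.1.** The *fill ratio* of a region $a$ is $f(a)=|a^\circ|/|\mathsf{MBR}(a)|$. For $0\le\rho<1$, let $U_\rho=\{a\in U: f(a)>\rho\}$. The *fill value* of a joint network is
$$\varphi(\mathcal N)=\sup\{\min_i f(a_i): (a_i)\text{ is a solution of }\mathcal N\},$$
and is 0 if there is no solution.

Thus $U_0=U$, and $\mathcal N$ has a solution in $U_\rho$ exactly when $\varphi(\mathcal N)>\rho$. We write $\mathrm{JSP}_\rho$ for the problem of deciding this. The fill value of a network is the largest fill value of its scenarios.

We also need the fractional chromatic number $\chi_f(G)$ of a graph [21]. Its reciprocal is the largest $p$ such that some random independent set contains each vertex with probability at least $p$. It equals 1 if $G$ has no edge, and otherwise lies between 2 and the number of vertices.

## 3 Interaction between Topology and Area

Let $\mathcal N$ be a satisfiable basic joint network over RCC8 and ERA. We show that its fill value depends only on the rectangle relations and on which pairs are forbidden to overlap.

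### 3.1 Allocations

Take a solution $(r_i)$ of $\mathcal N_{dir}$ by rectangles. The lines through their sides form a grid of *columns*, *rows* and *cells*. Since $\mathcal N_{dir}$ is basic, it determines which cells make up each $r_i$. Any choice of positive column widths and row heights gives another rectangle solution.

The *exclusion graph* $D$ joins $i$ and $j$ when $\theta_{ij}$ is **DC** or **EC**.

**Definition 3.1.** An *allocation* consists of a rectangle solution $(r_i)$ and, for each cell $C$, a random independent set $T_C$ of $D$ whose members $i$ all satisfy $C\subseteq r_i$. Its *value* is
$$\min_i\ \frac1{|r_i|}\sum_C |C|\,\Pr[i\in T_C].$$

**Theorem 3.1.** *The fill value of a satisfiable basic joint network over RCC8 and ERA is the supremum of the values of its allocations.*

*Proof.* The proof is in Appendix A. □

### 3.2 Dominant Cells

Rank the columns by distinct integers, and do the same for the rows. The *dominant cell* of variable $i$ is the intersection of the highest-ranked column and the highest-ranked row of $r_i$.

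**Lemma 3.1.** *Let $D'$ be obtained from $D$ by keeping only the edges whose ends have the same dominant cell. Then $\varphi(\mathcal N)\ge1/\chi_f(D')$.*

*Proof.* Let $T$ be a random independent set of $D'$ containing each vertex with probability at least $1/\chi_f(D')$. Let $T_C$ consist of the members of $T$ whose dominant cell is $C$. This set is independent in $D$. Give a column or row of rank $t$ the size $\lambda^t$. As $\lambda\to\infty$, the share of $r_i$ taken by its dominant cell tends to 1. Theorem 3.1 gives the bound. □

**Corollary 3.1.** *Every satisfiable joint network on $n$ variables has fill value at least $1/n$.*

*Proof.* Apply Lemma 3.1 to a satisfiable scenario, with any ranking. □

### 3.3 Grouped Networks

**Lemma 3.2.** *Let a basic joint network use only **DC** and **PO** between distinct variables. Suppose its directional part has a rectangle solution in which the rectangles of each **PO** pair share an interior point. Then the network is satisfiable.*

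*Proof.* Give each variable four small squares inside its rectangle, one touching each side. Give each **PO** pair one further common square inside both rectangles. All these squares can be chosen pairwise disjoint. Assign to each variable the union of its squares. □

**Definition 3.2.** Let finitely many lists of rectangles, called *groups*, be given. Their *grouped network* has one variable for each entry of each list. The ERA constraints are the basic relations between the given rectangles. Two distinct variables are related by **PO** if they belong to different groups and their rectangles share an interior point, and by **DC** otherwise.

A grouped network is basic, and it is satisfiable by Lemma 3.2. It records the order of the given coordinates but not their values.

**Lemma 3.3.** *A grouped network has a solution in $U_\rho$ if and only if its directional part has a rectangle solution such that*
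$$\rho\sum_{i\in S}|r_i|<\Big|\bigcup_{i\in S}r_i\Big| \tag{1}$$
*for every nonempty set $S$ of variables from one group.*

*Proof.* The regions of a group are disjoint, so (1) is necessary.

Conversely, (1) remains true for some $\rho'>\rho$. By the max-flow min-cut theorem, each group can divide the areas of the cells among its members so that $i$ receives $\rho'|r_i|$ from cells inside $r_i$. In a cell $C$, select at most one member of each group, with probability equal to that member's share of $C$. Selected members of different groups are related by **PO**, so the selection is independent in $D$. This allocation has value $\rho'$, and Theorem 3.1 applies. □

**Example 3.1.** One group consisting of $n$ copies of a square has fill value $1/n$. So Corollary 3.1 is sharp.

**Example 3.2.** Let $F=[0,1]^2$ and $0<x,y<1$. Form three groups by pairing $F$ with each of
$$[0,x]\times[0,y],\qquad [x,1]\times[0,1],\qquad [0,1]\times[y,1].$$
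With $c=1/\rho-1$, condition (1) reads $xy<c$, $1-x<c$ and $1-y<c$. Suitable $x,y$ exist exactly when $c>(3-\sqrt5)/2$. This network on six variables therefore has the irrational fill value $(5+\sqrt5)/10$.

## 4 Combining RCC8 with DIR9 and DIR49

Example 3.2 relies on different intervals sharing an endpoint. DIR49 cannot enforce this, and its fill values are purely combinatorial as a result.

### 4.1 The Fill Value of a DIR49 Network

Call rectangles $r_i$ *weakly compatible* with a basic RCC8 network if:

- $r_i\cap r_j\neq\varnothing$ when $\theta_{ij}\neq\mathbf{DC}$;
- $r_i\subseteq r_j$ when $\theta_{ij}$ is **TPP** or **EQ**;
- $r_i\subseteq r_j^\circ$ when $\theta_{ij}=\mathbf{NTPP}$.

The bounding rectangles of any solution are weakly compatible. The next lemma is a geometric form of the $\tau$-version of Li and Cohn.

**Lemma 4.1.** *Let $(r_i)$ be weakly compatible with a satisfiable basic RCC8 network. Then that network has a solution with the same basic DIR49 relations as $(r_i)$, in which bounding rectangles with the same lower left corner are equal.*

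*Proof.* Replace every projection $[s,t]$ by $[s-\eta(t-s),\,t+\eta(t-s)]$. For small $\eta>0$, strict inequalities between endpoints persist, and equal intervals stay equal. The relation $\mathsf m$ becomes $\mathsf o$, and $\mathsf s$ and $\mathsf f$ become $\mathsf d$. So the DIR49 relations are unchanged, and only equal intervals share a left endpoint. The new rectangles are compatible with the network, and Theorem 2.1 applies. □

**Theorem 4.1.** *Let $\mathcal N$ be a satisfiable basic joint network over RCC8 and DIR49. Let the graph $E$ join $i$ and $j$ when $\theta_{ij}\in\{\mathbf{DC},\mathbf{EC}\}$ and $\delta_{ij}=\mathsf{eq}\otimes\mathsf{eq}$. Then $\varphi(\mathcal N)=1/\chi_f(E)$.*

*Proof.* Take a solution $(a_i)$. Choose one uniformly random point in each of its distinct bounding rectangles. Select $i$ if $a_i^\circ$ contains the point chosen for $\mathsf{MBR}(a_i)$. The selected set is independent in $E$ and contains $i$ with probability $f(a_i)$. Hence $\varphi(\mathcal N)\le1/\chi_f(E)$.

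For the reverse inequality, apply Lemma 4.1 to the bounding rectangles of a solution. The new solution satisfies a basic network over RCC8 and ERA that refines $\mathcal N$. In this network, let ranks decrease from left to right and from bottom to top. Each dominant cell is then a lower left cell, so $D'=E$. Lemma 3.1 completes the proof. □

**Theorem 4.2.** *Every satisfiable joint network over RCC8 and DIR9 has fill value 1.*

*Proof.* Take a solution, and list its distinct regions so that every region precedes those that properly contain it. Enlarge the bounding rectangle of the $t$-th region by a margin $t\eta$ on all four sides. For small $\eta>0$, the DIR9 relations are unchanged and distinct regions receive distinct rectangles. These rectangles are weakly compatible with the RCC8 scenario of the solution. Lemma 4.1 gives a satisfiable refinement, basic over DIR49, whose graph $E$ has no edge. Now apply Theorem 4.1. □

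So for DIR9, satisfiability in $U_\rho$ and in $U$ coincide, and the separation methods of [12, 13] decide both. Taking universal directional constraints shows that RCC8 satisfiability does not depend on $\rho$. Neither does ERA satisfiability, since a satisfiable ERA network has a rectangle solution.

### 4.2 Fill Ratios of at Least One Half

**Theorem 4.3.** *For $1/2\le\rho<1$, the problem $\mathrm{JSP}_\rho$ over $\widehat{\mathcal H}_8$ and $\mathcal H_7\otimes\mathcal H_7$ is decidable in polynomial time. In particular, this holds for basic networks over RCC8 and DIR49.*

*Proof.* Repeat the following steps.

1. Make $\mathcal N_{top}$ path-consistent, and reject if an empty relation appears. Compute the scenario $\theta^*$ of Lemma 2.1.
2. Let $\mathcal M$ consist of $\mathcal N_{dir}$ and the conditions of weak compatibility with $\theta^*$. This is a set of ORD-Horn clauses on endpoints. Reject if it is unsatisfiable.
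3. Whenever $\mathcal M$ entails $r_i=r_j$, delete **DC** and **EC** from $\theta_{ij}$. Accept if nothing was deleted.

An equality of endpoints is entailed exactly when adding the opposite disequation makes $\mathcal M$ unsatisfiable. So each round is polynomial. There are $O(n^2)$ rounds, and $\mathcal N_{top}$ stays within $\widehat{\mathcal H}_8$.

Consider a solution in $U_\rho$. By the three properties in Lemma 2.1, its bounding rectangles satisfy $\mathcal M$. Two regions that each fill more than half of the same rectangle must overlap. The solution therefore survives step 3, and the algorithm never rejects.

Suppose the algorithm accepts. Take one solution of $\mathcal M$, and for each pair with $r_i=r_j$ not entailed take another in which $r_i\ne r_j$. In a generic convex combination of these solutions, two endpoints coincide only if they coincide in all of them. This combination satisfies every clause. Indeed, either some disequation of the clause holds in one of the solutions, or its remaining literal holds in all of them.

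In the combination, equal rectangles occur only for pairs with $\theta^*_{ij}\notin\{\mathbf{DC},\mathbf{EC}\}$. Lemma 4.1 and Theorem 4.1 now give $\varphi(\mathcal N)=1$. □

### 4.3 Fill Ratios below One Half

Computing $\chi_f$ is known to be NP-hard [9, 21]. We need hardness of a strict comparison with each fixed threshold.

**Lemma 4.2.** *For every rational $0<\rho<1/2$, it is NP-hard to decide whether a graph $H$ satisfies $\chi_f(H)<1/\rho$.*

*Proof.* The proof is in Appendix B. □

**Theorem 4.4.** *For every rational $0<\rho<1/2$, the problem $\mathrm{JSP}_\rho$ over RCC8 and DIR49 is NP-complete. Hardness holds for basic networks that are satisfiable in $U$.*

*Proof.* Given a graph $H$, relate all its vertices by $\mathsf{eq}\otimes\mathsf{eq}$. Relate adjacent vertices by **DC**, and other distinct vertices by **PO**. This network is satisfiable by Lemma 3.2, and its fill value is $1/\chi_f(H)$ by Theorem 4.1. Hardness follows from Lemma 4.2.

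For membership, guess a refinement that is basic over RCC8 and ERA, and test it by Theorem 2.2. It determines a satisfiable DIR49 scenario and its graph $E$. By Carathéodory's theorem, any vector of membership probabilities of a random independent set can be obtained from at most $n+1$ independent sets. Guess these sets, and use linear programming to test whether all probabilities can exceed $\rho$. □

## 5 Combining RCC8 with ERA

### 5.1 Exact Solutions

We reduce from *simple order type realizability*. An instance prescribes an orientation, clockwise or counterclockwise, for every triple from $\{1,\dots,m\}$, where $m\ge3$. It asks for points $(x_i,y_i)$ with these orientations. The problem is $\exists\mathbb R$-complete by the theorem of Mnëv and Shor [16, 22]; see also [15].

Write each triple as $(i,j,l)$ in counterclockwise order. Consider the following system in positive unknowns $x_i,x_i',y_i$:
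$$x'_jy_i+x'_ly_j+x'_iy_l<x_iy_j+x_jy_l+x_ly_i\quad\text{for each triple }(i,j,l), \tag{2}$$
$$x_iy_1<x'_iy_1\quad\text{for each }i. \tag{3}$$

**Lemma 5.1.** *The order type is realizable if and only if (2) and (3) have a positive solution.*

*Proof.* With the primes removed, (2) says that the triple is counterclockwise. By (3), removing the primes only decreases the left side. So a solution gives a realization. Conversely, translate a realization into the positive quadrant, and take each $x'_i$ slightly larger than $x_i$. □

We shall read $x_i$ and $x_i'$ as column widths and $y_j$ as row heights. Every monomial is then the area of a cell.

**Theorem 5.1.** *For every rational $0<\rho<1$, the problem $\mathrm{JSP}_\rho$ over RCC8 and ERA is $\exists\mathbb R$-complete. Hardness holds for grouped networks, which are basic and satisfiable in $U$.*

*Proof.* **Membership.** Guess a scenario and test it by Theorem 2.2. Its grid has $O(n^2)$ cells. By Carathéodory's theorem, each $T_C$ needs at most $n+1$ possible values, which we also guess. The existence of widths, heights and probabilities giving a value above $\rho$ is then an existential sentence over the reals of polynomial size. Theorem 3.1 shows that this test is correct. Membership follows because $\exists\mathbb R$ is closed under nondeterministic polynomial-time reductions [20, Section 1.4].

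**The grid.** Write $1/\rho=k+c$ with an integer $k\ge1$ and $0<c\le1$. Divide a rectangle $F$ into $m$ rows, whose heights represent $y_1,\dots,y_m$. The first $m$ columns of $F$ represent $x_1,\dots,x_m$, and its last $m$ columns represent $x'_1,\dots,x'_m$. Any columns between them are specified below.

Each cell forms a group by itself. These groups always satisfy (1), and they ensure that every rectangle solution reproduces the whole grid. Scaling the axes preserves (1), so we assume $F=[0,1]^2$.

Each inequality in (2) and (3) has the form $|A|<|B|$, where $A$ and $B$ are unions of at most three cells. One of them lies in the first $m$ columns and the other in the last $m$. The system is preserved by scaling all widths by one positive factor and all heights by another.

**Case $c=1$.** Here $\rho=1/(k+1)\le1/2$, and we use no further columns. Call the union of the first $m$ columns and the union of the last $m$ columns the two *parts* of $F$. For each inequality $|A|<|B|$, form a group consisting of:

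- $k$ copies of $F$;
- the part containing $A$, as a single rectangle;
- each cell of $A$;
- each cell of the other part that is not in $B$.

A nonempty subset of this group with no copy of $F$ covers every cell at most twice, and covers some cell exactly once. Since $\rho\le1/2$, it satisfies (1). Among subsets containing a copy of $F$, the whole group gives the strongest condition. That condition is
$$\rho\,(k+1+|A|-|B|)<1,$$
which is $|A|<|B|$. Lemmas 3.3 and 5.1 finish this case.

**Case $c<1$.** For any union $S$ of cells, we can impose
$$|S|<c \tag{4}$$
by a group consisting of $k$ copies of $F$ and each cell of $S$. Subsets with no copy of $F$ satisfy (1), because their members have disjoint interiors. The whole group gives the strongest remaining condition, $\rho(k+|S|)<1$, which is (4).

We next use these upper bounds to force two strips to have area greater than $c$. Write $c=s/M$ in lowest terms. Strictly between the first $m$ and the last $m$ columns, place vertical grid lines at
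$$u_1<w_1<u_2<w_2<\dots<u_{M-1}<w_{M-1}.$$
Put $u_0=w_0=0$, take indices modulo $M$, and regard $[0,1]$ as a circle. Applying (4) to strips of full height, impose the following conditions:

- the arc running rightwards from $u_i$ to $u_{i+s}$ is shorter than $c$, whenever $i+s\not\equiv0$;
- the arc running rightwards from $w_i$ to $w_{i+s}$ is shorter than $c$, whenever $i\not\equiv0$.

For $0\le i<M$, let $e_i=i/M-u_i$ and $e'_i=w_i-i/M$. The two arcs have lengths $c+e_i-e_{i+s}$ and $c+e'_{i+s}-e'_i$. Since $s$ generates $\mathbb Z_M$, the conditions say exactly that
$$0<e_s<e_{2s}<\dots<e_{(M-1)s},\qquad e'_s>e'_{2s}>\dots>e'_{(M-1)s}>0. \tag{5}$$
Hence the strips
$$L=[0,w_s]\times[0,1],\qquad R=[u_{M-s},1]\times[0,1]$$
both have area greater than $c$. The strip $L$ contains the first $m$ columns and misses the last $m$. The strip $R$ does the opposite.

For each inequality $|A|<|B|$, let $W\in\{L,R\}$ be the strip containing $B$. Impose (4) on the set obtained from $W$ by removing the cells of $B$ and adding those of $A$. This gives
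$$|W|+|A|-|B|<c. \tag{6}$$
As $|W|>c$, condition (6) implies $|A|<|B|$.

Conversely, take a solution of (2) and (3). Scale it so that the heights sum to 1 and the $2m$ widths sum to less than $1/(2M)$. For $1\le j<M$, set $e_{js}=j\eta$ and $e'_{js}=(M-j)\eta$. Then (5) holds. For small $\eta>0$ the grid lines are in the required order. Since $|W|\to c$ as $\eta\to0$, all conditions (6) hold as well.

By Lemmas 3.3 and 5.1, the network has a solution in $U_\rho$ exactly when the order type is realizable. The numbers $k$ and $M$ depend only on $\rho$, so both constructions take polynomial time. □

**Corollary 5.1.** *Let $0<\rho<1$ be rational. Unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time algorithm turns every basic joint network $\mathcal N$ into an RCC8 network and an ERA network, on any variables, that are both satisfiable exactly when $\mathcal N$ has a solution in $U_\rho$.*

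*Proof.* The two separate satisfaction problems are in NP. □

### 5.2 Approximate Solutions

Li and Cohn [13, Section 7.2] relax the interval relations as follows. A pair $(I,J)$ is an *$\varepsilon$-instance* of $\mathsf m$ if $I\,\mathsf o\,J$ and the overlap is less than $\varepsilon$ times the shorter length. It is an $\varepsilon$-instance of $\mathsf s$ or $\mathsf f$ if $I\,\mathsf d\,J$ and the endpoints that should coincide differ by less than $\varepsilon$ times the length of $I$. Converses are treated symmetrically, and the other seven relations are not relaxed.

An *$\varepsilon$-solution* of a basic joint network satisfies the topological constraints exactly, and realizes each interval relation by an instance or an $\varepsilon$-instance. Every solution is an $\varepsilon$-solution.

**Theorem 5.2.** *Fix $0<\gamma<1$. Given a grouped network $\mathcal N$ on $n$ variables, it is NP-hard to distinguish the following cases:*

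1. *$\varphi(\mathcal N)=1$;*
2. *every 1-solution of $\mathcal N$ contains a region of fill ratio at most $n^{\gamma-1}$.*

*Proof.* Take a 3-CNF formula with $m$ clauses, each having three literal occurrences. By adding tautological clauses, assume that both literals of every Boolean variable occur. Let $k=(36m)^{\lceil1/\gamma\rceil}$.

**Construction.** A *zone* is an interval of length $2k$. On the $x$-axis, give each Boolean variable a *block* of two adjacent zones, one for each literal. On the $y$-axis, give each clause a block of three adjacent zones, one for each occurrence. Blocks on the same axis are disjoint.

For a zone $Z$, let $Z[t]$ consist of the points of its block within distance $t$ of $Z$. An occurrence has a zone $Y$ on the $y$-axis, and its literal has a zone $X$ on the $x$-axis. Give the occurrence the group
$$X[t]\times Y[t],\qquad t=0,\dots,k-1.$$
The network has $n=3mk$ variables. Since $n^\gamma\ge36m$, we have $12/k=36m/n\le n^{\gamma-1}$.

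**Satisfiable formulas.** Fix a satisfying assignment. Mark the zone of the false literal in each variable block, and the zone of one true occurrence in each clause block. No group has both of its zones marked.

The midpoint of a zone is interior to a column or row of the grid. In each block, let the ranks increase from both sides towards the midpoint of the marked zone. If $Z$ is unmarked, then $Z[t]$ lies on one side of that midpoint and grows towards it with $t$. Its highest-ranked column or row is therefore different for each $t$.

So the members of a group have distinct dominant cells. Variables from different groups that are adjacent in $D$ share no cell at all. Lemma 3.1 gives $\varphi(\mathcal N)=1$.

**Unsatisfiable formulas.** Suppose some 1-solution has all fill ratios above $12/k$. We construct a satisfying assignment. Since $\mathsf{eq}$ is not relaxed, each $Z[t]$ is realized by a single interval. For fixed $Z$, these intervals are nested. From now on, lengths refer to the realized intervals.

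Mark a longest zone in each block. Let $Z$ be the marked zone of a block with $g\in\{2,3\}$ zones, and let $\ell$ be its length. Consecutive zones meet or overlap, so their union $W$ is an interval of length at most $g\ell$.

On a side where $Z$ has a neighbour, $Z[k-1]$ is related to that neighbour by $\mathsf o$ or $\mathsf{oi}$. These relations are not relaxed, so the endpoint of $Z[k-1]$ on that side lies in $W$. There is at most one side with no neighbour. If there is one, the prescribed relation of $Z$ to $Z[k-1]$ is $\mathsf s$ or $\mathsf f$, and the endpoint on that side is within $\ell$ of $Z$. Hence $Z[k-1]$ has length at most $(g+1)\ell$.

Suppose a group has both zones marked, with lengths $\ell$ and $\ell'$. Its $k$ disjoint regions each have area above $12\ell\ell'/k$. They all lie in a rectangle of area at most $3\ell\cdot4\ell'$, which is impossible.

Declare the literals with marked zones false. The marked occurrence in each clause is then true, so the formula is satisfiable. □

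The exponent in Theorem 5.2 is optimal, by Corollary 3.1. The theorem has no analogue for basic DIR49 networks unless $\mathrm P=\mathrm{NP}$, because the algorithm of Theorem 4.3 recognizes fill value 1.

## 6 Related Work

The closest work is that of Li [12] and Li and Cohn [13], followed by Liu, Li and Renz [14] and Cohn, Li, Liu and Renz [6]. The last of these shows that joint reasoning remains in NP for both RA and the cardinal direction calculus, under two interpretations of connectedness. None of these results imposes a lower bound on fill ratios. We take compatible rectangles, the $\tau$-version and $\varepsilon$-instances from [13]. The nested holes and islands of Appendix A adapt the concentric discs used there. The convex combination in Theorem 4.3 is the familiar independence argument for Horn constraints [10].

Area enters the calculus of Gerevini and Renz [8] through comparisons between the sizes of two regions, and their combination with the maximal tractable subclasses of RCC8 is tractable. A fill ratio instead ties the area of a region to the product of its width and height. Cohen-Solal, Niveau and Bouzid [5] study satisfiability of combined networks in a general framework. Bodirsky et al. [4] classify the complexity of the first-order expansions of the basic rectangle relations.

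Davis, Gotts and Cohn [7] showed that topological constraints with convexity are as hard as real polynomial constraints. Theorem 5.1 reaches this complexity with no convexity or connectedness requirement, using a restriction that leaves each component problem unchanged.

Appendix B rests on hardness theorems for promise graph homomorphisms [3, 11]. It adapts the classical reduction from colouring to independent sets in a Cartesian product. Zuckerman's inapproximability theorem for colouring [23] applies also to the fractional chromatic number, and with Theorem 4.1 it shows that fill values are hard to approximate within $n^{1-\gamma}$. Theorem 5.2 adds that the positive instances can have fill value 1, and that the gap survives the relaxation of $\mathsf m$, $\mathsf s$ and $\mathsf f$.

## 7 Conclusion and Future Work

We have classified joint satisfaction of basic RCC8 networks with basic DIR9, DIR49 and ERA networks, for every rational lower bound $0<\rho<1$ on fill ratios. The known results for DIR9 extend to all such bounds. Unless $\mathrm P=\mathrm{NP}$, the tractability result of Li and Cohn for DIR49 extends exactly to $\rho\ge1/2$, and the tractability result for basic ERA networks extends to none. In the last case the problem is $\exists\mathbb R$-complete.

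Our constructions use disconnected regions and rectangles of very different sizes. It would be interesting to know how the classification changes for connected regions, or when the ratios between side lengths are bounded. We have also treated only the strict condition $f(a)>\rho$. The condition $f(a)\ge\rho$ raises the further question of when the fill value is attained, which Theorem 3.1 does not answer.

## A Proof of Theorem 3.1

Let $(a_i)$ be a solution. In each cell $C$ of its grid, choose a uniformly random interior point $z$ and put $T_C=\{i:z\in a_i^\circ\}$. This is an allocation of value $\min_i f(a_i)$.

Conversely, fix an allocation with rectangles $(r_i)$, and let $0<\eta<1$. We modify an arbitrary solution $(a_i)$ until every fill ratio is at least $1-\eta$ times the value of the allocation.

**Making room.** The union $\Gamma$ of the boundaries of the $a_i$ is closed and nowhere dense. Choose an abscissa inside each column and an ordinate inside each row, so that none of the resulting points lies in $\Gamma$. This is possible because each of the finitely many conditions holds on an open dense set of choices. Enlarge the chosen coordinates to small closed intervals, interior to their columns and rows, whose products still avoid $\Gamma$.

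Apply an increasing piecewise linear bijection to each axis. Choose these maps to take the grid to that of $(r_i)$, and to stretch each small interval over almost all of its column or row. All RCC8 and ERA relations are preserved.

We now have $\mathsf{MBR}(a_i)=r_i$. Each cell $C$ has in its interior a closed rectangle $Q_C$, with $|Q_C|>(1-\eta)|C|$, that meets no boundary. Being connected, $Q_C$ either lies in $a_i^\circ$ or misses $a_i$.

**Holes.** Let $h(i)$ be the number of indices $j$ with $a_j\subseteq a_i$. Equal regions have equal values of $h$, and proper inclusion strictly increases it. Inside each $Q_C^\circ$, choose closed rectangles $H_1,\dots,H_n$ with
$$H_{t+1}\subseteq H_t^\circ,\qquad |H_n|>(1-\eta)|C|.$$
Remove $H_{h(i)}^\circ$ from $a_i$ for every $i$. This leaves $H_n^\circ$ unoccupied.

**Islands.** For each value $T$ of $T_C$ with positive probability, choose closed rectangles $J^T_1,\dots,J^T_n$ inside $H_n^\circ$ with
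$$J^T_t\subseteq (J^T_{t+1})^\circ,\qquad |J^T_1|>(1-\eta)\,|C|\Pr[T_C=T].$$
We require the rectangles $J_n^T$ for different $T$ to be disjoint. They can be obtained by cutting $H_n$ into strips in the given proportions and shrinking the strips slightly.

Let $T^\uparrow=\{j:\theta_{ij}\subseteq\mathbf P\text{ for some }i\in T\}$. Add $J^T_{h(j)}$ to $a_j$ for each $j\in T^\uparrow$. In the original solution, the regions indexed by $T$ overlap pairwise, and so do their supersets. Hence $T^\uparrow$ is independent in $D$. Each of its members also has a rectangle containing $C$.

**Verification.** The modified sets are regions. Their bounding rectangles are still $r_i$, since nothing changed on the grid lines and all additions lie in $r_i$. The islands give $a_i^\circ$ an area of at least
$$(1-\eta)\sum_C|C|\Pr[i\in T_C].$$

It remains to check the RCC8 relations. They are determined by which of the sets
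$$a_i\cap a_j,\qquad a_i^\circ\cap a_j^\circ,\qquad a_i\setminus a_j,\qquad a_i\setminus a_j^\circ$$
are empty. Before the holes were made, each of these sets either contained $Q_C$ or missed it. A nonempty one therefore had a point outside all the rectangles $H_1$. Nothing changed near that point, so the set is still nonempty.

For the empty sets, it suffices to look inside each $Q_C$.

- If $\theta_{ij}$ is **DC** or **EC**, then at most one of the two regions met $Q_C$, and no $T^\uparrow$ contains both indices. The modified regions are disjoint inside $Q_C$.
- If $a_i\subseteq a_j$, then $h(i)\le h(j)$. So $H_{h(j)}\subseteq H_{h(i)}$, and each island of $i$ lies in an island of $j$. The inclusion persists.
- If $a_i\subseteq a_j^\circ$, then $h(i)<h(j)$. So $H_{h(j)}\subseteq H_{h(i)}^\circ$, and each island of $i$ lies in the interior of an island of $j$. This inclusion also persists.

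The modified regions thus form a solution. Letting $\eta\to0$ proves the theorem. □

## B Proof of Lemma 4.2

For integers $p\ge2q>0$, the *circular clique* $K_{p/q}$ has vertex set $\mathbb Z_p$, and joins vertices at cyclic distance at least $q$. There is a homomorphism $K_{p/q}\to K_{p'/q'}$ exactly when $p/q\le p'/q'$ (see [11]).

It is NP-hard to distinguish $G\to K_a$ from $G\not\to K_b$ in each of the following cases:

- $a$ and $b$ are rational, with $2<a\le b<4$ [11, Corollary 1.5];
- $a\ge3$ is an integer and $b=2a-1$ [3].

We can therefore fix a hard pair with $a<1/\rho<b$. If $1/\rho<4$, use the first case. Otherwise use the second with $a=\lceil1/\rho\rceil-1$.

Let $G$ have $m$ vertices. Put $p=Nm$, $q=\rho p+1$ and $d=p-2q$, where $N$ is a multiple of the denominator of $\rho$. For a sufficiently large constant $N$, independent of $m$, we have
$$q>m,\qquad d\ge2m,\qquad a\le\frac pq<\frac1\rho,\qquad \frac p{q-m}\le b.$$
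Let $H$ be the Cartesian product of $G$ and $K_{p/q}$. Two vertices $(v,i)$ and $(v',i')$ of $H$ are adjacent when they agree in one coordinate and are adjacent in the other.

**If $G\to K_a$, then $\chi_f(H)<1/\rho$.** There is a homomorphism $z:G\to K_{p/q}$. For uniformly random $t\in\mathbb Z_p$, the set
$$\{(v,\,z(v)+t+j): v\in V(G),\ 0\le j<q\}$$
is independent in $H$. It contains each vertex with probability $q/p>\rho$.

**Independent sets of $K_{p/q}$.** Let $J$ be a nonempty independent set. We claim that $\#J\le q$, and that if $\#J>q-m$, then $J$ lies in an arc of $q$ consecutive vertices.

Call a maximal cyclic run of vertices outside $J$ *long* if it has more than $d$ elements. The neighbours of any member of $J$ form an arc of $d+1$ vertices outside $J$. So the number $\ell$ of long runs is at least 1.

The set $J+\{0,\dots,d\}$ has at least $\#J+\ell d$ elements, and its translate by $q$ misses $J$. Hence $2\,\#J+\ell d\le p$, that is,
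$$\#J\le q-(\ell-1)d/2.$$
This proves $\#J\le q$. If $\#J>q-m$, it also forces $\ell=1$. In that case, rotate so that the long run is $t+1,\dots,p-1$, with $0,t\in J$. The neighbours $q,\dots,p-q$ of 0 lie in this run, so $t<q$. The claim follows.

**If $\chi_f(H)<1/\rho$, then $G\to K_b$.** By averaging, $H$ has an independent set $I$ with more than $\rho pm=(q-1)m$ elements. Its fibres $I_v=\{i:(v,i)\in I\}$ are independent in $K_{p/q}$, and
$$\sum_v(q-\#I_v)<m.$$
Every term is nonnegative. By the claim, each $I_v$ lies in an arc $z(v)+\{0,\dots,q-1\}$.

Let $u$ and $v$ be adjacent in $G$. Then $I_u\cap I_v=\varnothing$, so each common element of their arcs is missing from $I_u$ or from $I_v$. The arcs thus share fewer than $m$ elements, and $z(u),z(v)$ have cyclic distance greater than $q-m$. Therefore $G\to K_{p/(q-m)}\to K_b$. □
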